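# Follow the Perturbed Leader with an Inexact Oracle: Smoothness and Sharp Error Thresholds for Minimax Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex-nonconcave minimax games in which each player has an oracle for linearly perturbed best responses. Follow the Perturbed Leader (FTPL) and its optimistic variant solve such games with polynomially many calls to an exact oracle. We ask how accurate the oracle has to be. For $d$-dimensional games with smoothness of order $k\ge1$ and an oracle with additive error $\delta\le\epsilon$, we show that the number of queries needed to find an $\epsilon$-equilibrium is
$$\big(1+\delta/\epsilon^{1+2/k}\big)^{\Theta(d)},$$
up to factors polynomial in $d/\epsilon$. In high dimension, the best accuracy reachable with polynomially many queries is therefore $(d\delta)^{k/(k+2)}$, up to logarithms. Earlier guarantees scale as $\delta^{1/3}$. This exponent turns out to be optimal for Lipschitz games, and we improve it for every $k>1$. For games with Lipschitz gradients, optimistic FTPL itself reaches the threshold $\sqrt{d\delta}$. The general upper bound rests on a comparison between perturbation and regularization: the law of the perturbed leader is dominated by the law of a regularized leader, which an inexact oracle can always locate.

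## 1 Introduction

We consider the problem of finding a mixed Nash equilibrium of a game $\min_x\max_y f(x,y)$ whose payoff is neither convex nor concave. One approach reduces the game to a sequence of optimization problems. Ordinary best responses do not suffice for an efficient reduction [4], but best responses to a linearly perturbed payoff do [2, 3]. Suggala and Netrapalli [1] showed that on smooth games, Optimistic FTPL (OFTPL) uses such an oracle to converge at rate $\tilde O(1/T)$ in $T$ parallel iterations.

The oracle in [1] is exact. It is meant to model a procedure such as gradient descent, which at best comes within some $\delta$ of the optimal value. It is then natural to ask how much of this accuracy survives the reduction. Can an optimizer with error $\delta$ produce an equilibrium with error close to $\delta$? If it cannot, does smoothness of the game help, and does optimism?

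We answer these questions with matching bounds. The oracle error is necessarily amplified, and the order of smoothness $k$ determines by how much. Polynomially many queries give accuracy about $(d\delta)^{k/(k+2)}$ and no better. We also determine the exponential growth of the query complexity beyond this threshold. For example, on games with Lipschitz gradients an oracle with error of order $\epsilon^2/d$ is good enough for OFTPL. With error $\epsilon^{1.9}$, every algorithm needs $(1/\epsilon)^{\Omega(d)}$ queries, as grid search does.

The exponent has a simple explanation. A perturbation that changes payoffs by $\epsilon$ acts like a quadratic regularizer of strength $\epsilon/d$. An oracle with error $\delta$ can then locate the leader only to within distance $\theta\approx\sqrt{d\delta/\epsilon}$. Inside a ball of this radius the algorithm must rely on Taylor expansion, which has error $\theta^k$. Setting $\theta^k=\epsilon$ gives the threshold. The main difficulty for the upper bound is that a nonconvex objective can have approximate maximizers far from its true maximizer. Section 3 gets around this with a change of variables.

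## 2 Preliminaries and Background Material

**Minimax Games.** Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\mathcal X,\mathcal Y\subseteq B$ be known nonempty compact sets. For $f:B\times B\to\mathbb R$ and distributions $P,Q$ on $\mathcal X,\mathcal Y$, define
$$\mathrm{Gap}(P,Q)=\max_{y\in\mathcal Y}f(P,y)-\min_{x\in\mathcal X}f(x,Q).$$
A distribution in place of an argument denotes an expectation. Fix a real $k\ge1$ and let $k_0=\lceil k\rceil-1$. The class $\mathcal F_k$ consists of the $1$-Lipschitz payoffs whose derivative of order $k_0$ exists and is $(k-k_0)$-Hölder with constant $1$ in operator norm. Thus $\mathcal F_1$ is the class of Lipschitz games, and $\mathcal F_2$ is the Euclidean version of the class studied in [1]. For $f\in\mathcal F_k$, the Taylor polynomial of degree $k_0$ has error at most $r^k$ at distance $r$.

**Inexact Oracles.** A *$\delta$-oracle* is a pair of measurable maps $(Q,\sigma)\mapsto\hat x\in\mathcal X$ and $(P,\sigma)\mapsto\hat y\in\mathcal Y$. They are defined for finitely supported probability distributions and all $\sigma\in\mathbb R^d$, and they satisfy
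$$f(\hat x,Q)-\langle\sigma,\hat x\rangle\le\min_{x\in\mathcal X}\{f(x,Q)-\langle\sigma,x\rangle\}+\delta,$$
$$f(P,\hat y)+\langle\sigma,\hat y\rangle\ge\max_{y\in\mathcal Y}\{f(P,y)+\langle\sigma,y\rangle\}-\delta.$$
The error is measured on an average of payoffs. Some such normalization is needed, because an oracle with a fixed error on arbitrarily long sums can be made as accurate as we like by repeating terms.

An algorithm keeps a list of points of $B$, initially empty. In one *step* it does one of the following:

1. It appends a point of its choice.
2. It obtains the degree-$k_0$ Taylor polynomial of $f$ at a pair of listed points.
3. It calls the oracle with any $\sigma$ and any distribution supported on the list. The answer is appended.

Randomness and computation are free, and the output may be any pair $(P,Q)$. The algorithm *has accuracy $\epsilon$* if $\mathbb E\,\mathrm{Gap}(P,Q)\le\epsilon$ for every $f\in\mathcal F_k$ and every $\delta$-oracle.

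**Learning with Optimization Oracles.** Agarwal, Gonen and Hazan [3] extended FTPL [5] to nonconvex Lipschitz losses. The result closest to ours is Theorem 1 of Suggala and Netrapalli [2]. It bounds the average regret of FTPL by $\mathrm{poly}(d)T^{-1/2}+O(\alpha)$ when the oracle has error $\alpha$ on the cumulative loss. A $\delta$-oracle has $\alpha=\delta T$, so the best horizon gives accuracy $\mathrm{poly}(d)\,\delta^{1/3}$. The curvature-adaptive FTPL of Charikar, Pabbaraju and Tewari [6] has the same dependence on $\alpha$. We know of no better guarantee for smooth games. The lower bound of Hazan and Koren [4] concerns oracles without perturbations, so it does not apply here.

**Inexact Convex Optimization.** Oracle errors are well understood in convex problems. They accumulate in accelerated gradient methods [8], but not in the Frank–Wolfe method [9]. Risteski and Li [10] found the dimension-dependent threshold for errors in function values.

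**Notation.** We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants. Let $\mathcal Z=\mathcal X\times\mathcal Y$, $n=2d$ and $R=\sqrt2$, so that $|z|\le R$ on $\mathcal Z$. For $z=(x,y)$ and $z'=(x',y')$, set
$$A(z,z')=f(x',y)-f(x,y').$$
The function $A$ is skew-symmetric and $\sqrt2$-Lipschitz in each argument. If $\mu$ has marginals $P,Q$, then $\mathrm{Gap}(P,Q)=\max_{z\in\mathcal Z}A(z,\mu)$. For $w>0$, two oracle calls maximize $wA(\cdot,\mu)+\langle\sigma,\cdot\rangle$ over $\mathcal Z$ with error $2w\delta$. For $w=0$ no call is needed.

Let $\rho_s$ be the density on $\mathbb R^n$ proportional to $e^{-|\sigma|/s}$. For continuous $F:\mathcal Z\to\mathbb R$, the *perturbed leader* $z_F(\sigma)$ is the maximizer of $F+\langle\sigma,\cdot\rangle$ over $\mathcal Z$. It is unique for almost every $\sigma$, because every maximizer is a subgradient of the optimal value, which is convex in $\sigma$. We write $\nu(F)$ for $\int F\,d\nu$ and $\bar\nu$ for the mean of $\nu$. Finally,
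$$\Delta=\delta/\epsilon^{1+2/k}.$$

## 3 Covering Perturbed Leaders by Regularized Leaders

An inexact oracle need not return a point near $z_F(\sigma)$. We therefore work with a different point. For $\lambda>0$ and $u\in\mathbb R^n$, consider the concave function
$$\Psi_u(\nu)=\nu(F)+\langle u,\bar\nu\rangle-\tfrac\lambda2|\bar\nu|^2$$
of a distribution $\nu$ on $\mathcal Z$. All its maximizers have the same mean, which we call the *regularized leader* $\zeta_F(u)$. This point lies in the convex hull of $\mathcal Z$, and possibly outside $\mathcal Z$.

**Proposition 3.1.** *Let $F:\mathcal Z\to\mathbb R$ be continuous and let $\lambda,s>0$.*

*(a) Let $\kappa=\lambda R/(ns)$. For every Borel function $g\ge0$,*
$$\mathbb E_{\sigma\sim\rho_s}\,g(z_F(\sigma))\le(1+\kappa)^{2n}\;\mathbb E_{u\sim\rho_{(1+\kappa)s}}\,g(\zeta_F(u)).$$

*(b) Suppose $F+\langle\sigma,\cdot\rangle$ can be maximized over $\mathcal Z$ with error $e$, for any $\sigma$. Then for every $u$ and every $J\ge1$, $J$ such maximizations produce $\hat\zeta\in\mathrm{conv}\,\mathcal Z$ with*
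$$|\hat\zeta-\zeta_F(u)|^2\le 2e/\lambda+32/J.$$

The proof is in Appendix B. Part (a) combines Minty's parametrization of a monotone map [11] with a change of variables like the one used to analyze objective perturbation in differential privacy [12]. It says that a strategy which does well against almost all regularized leaders also does well against the exact FTPL distribution. Increasing $\lambda$ improves the localization in (b) and worsens the factor in (a). This tradeoff produces the whole complexity curve.

## 4 Query Complexity with an Inexact Oracle

### 4.1 Upper Bound

Algorithm 1 never samples the FTPL distribution. It locates a sample of regularized leaders, builds a Taylor model of the game around them, and plays an equilibrium of the model. Solving a sampled subproblem in order to satisfy most constraints is an idea familiar from Clarkson's algorithm [13].

The parameters are $\gamma=\epsilon/6$ and
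$$\theta=\frac{\gamma^{1/k}}3,\qquad s=\frac\gamma{Rn},\qquad\lambda=\frac{8\delta}{\theta^2},\qquad\kappa=\frac{\lambda R}{ns},\qquad K=(1+\kappa)^{2n},$$
$$J=\lceil64/\theta^2\rceil,\qquad T=\lceil2n/\gamma^2\rceil,\qquad m=\lceil CK^2n/\gamma^2\rceil.$$
We also fix a finite $(\gamma/3)$-net $\mathcal Z_0\subseteq\mathcal Z$.

> **Algorithm 1: Local models around regularized leaders**
>
> For $t=1,\dots,T$, with $F_{t-1}=\frac1T\sum_{i<t}A(\cdot,z_i)$:
>
> 1. Draw $u_1,\dots,u_m$ independently from $\rho_{(1+\kappa)s}$. Compute approximations $\hat\zeta_j=(\hat x_j,\hat y_j)$ of $\zeta_{F_{t-1}}(u_j)$ by Proposition 3.1(b).
> 2. For all $i,j\le m$, obtain the Taylor polynomial $f_{ij}$ of $f$ at $(\hat x_i,\hat y_j)$.
> 3. Let $S$ be the set of $z\in\mathcal Z_0$ within distance $2\theta$ of some $\hat\zeta_j$, and let $j(z)$ be the first such index. On $S\times S$ define $\hat A(z,z')=f_{j(z')j(z)}(x',y)-f_{j(z)j(z')}(x,y')$.
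> 4. Find a distribution $\mu_t$ on $S$ with $\hat A(z,\mu_t)\le0$ for all $z\in S$. If $S$ is empty, take any distribution on $\mathcal Z_0$.
> 5. Draw $z_t\sim\mu_t$.
>
> Return the marginals of the empirical distribution of $z_1,\dots,z_T$.

The distribution $\mu_t$ exists by the minimax theorem, since $\hat A$ is skew-symmetric.

**Theorem 4.1.** *Let $k\ge1$, $\delta>0$ and $0<\epsilon\le1/2$. For any $\mathcal X,\mathcal Y$, Algorithm 1 has accuracy $\epsilon$ and takes at most $(d/\epsilon)^C(1+\Delta)^{Cd}$ steps.*

The theorem bounds queries only. The matrix game in line 4 uses no queries, but it can be exponentially large. Section 5 gives a computationally efficient method for $k=2$.

### 4.2 Lower Bound

**Theorem 4.2.** *For every $k\ge1$ there are $c_k,\epsilon_k>0$ such that the following holds. Let $d\ge1$, $0<\delta\le\epsilon\le\epsilon_k$ and $\mathcal X=\mathcal Y=B$. If a randomized algorithm has accuracy $\epsilon$ and takes at most $N$ steps, then*
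$$N\ge\tfrac17(1+\Delta)^{c_kd}.$$

As in [4], the hard game hides a long chain of strategies, each of which beats its predecessors. An exact perturbed oracle lets an algorithm skip ahead in such a chain. To prevent this, we make each link a periodic array of small bumps spread over the domain. For a given linear perturbation, all the undiscovered arrays are then likely to offer the same value up to $\delta$. So the oracle can answer without going past the next link.

**Corollary 4.1.** *Fix $k\ge1$, and let the parameters range over $e^{-d}\le\epsilon\le\epsilon_k$ and $\delta\le\epsilon$. Accuracy $\epsilon$ is achievable on all domains in $\mathrm{poly}(d/\epsilon)$ steps if and only if*
$$\delta=O\!\left(\frac{\epsilon^{1+2/k}\log(d/\epsilon)}d\right).$$

For $k=1$, this shows that the exponent $1/3$ obtained from [2] cannot be improved. For every $k>1$ it gives a strictly better exponent, which tends to $1$ as $k$ grows.

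## 5 OFTPL with an Inexact Oracle

We now return to the algorithm of [1], which builds on the optimistic methods of Rakhlin and Sridharan [7]. Algorithm 2 is their method for nonconvex-nonconcave games, apart from the choice of noise and the first iteration.

> **Algorithm 2: OFTPL with a $\delta$-oracle**
>
> Let $s=3R$. For $t=1,\dots,T$, with $F_{t-1}=\sum_{i<t}A(\cdot,\mu_i)$:
>
> 1. For $m$ independent draws $\sigma\sim\rho_s$, use the oracle to maximize $F_{t-1}+\langle\sigma,\cdot\rangle$. Let $\tilde\mu_t$ be the empirical distribution of the answers.
> 2. For $m$ new draws, do the same with $F_{t-1}+A(\cdot,\tilde\mu_t)+\langle\sigma,\cdot\rangle$. Let $\mu_t$ be the empirical distribution of the answers.
>
> Return the marginals $(P,Q)$ of $\frac1T\sum_t\mu_t$.

**Theorem 5.1.** *For every $f\in\mathcal F_2$ and every $\delta$-oracle, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Gap}(P,Q)\le\frac{12d}T+\frac{Cd}m+6\delta T.$$
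*In particular, for $\delta\le1$, the choice $m=T=\lceil\sqrt{d/\delta}\rceil$ gives accuracy $O(\sqrt{d\delta})$ in $O(d/\delta)$ steps.*

The oracle error contributes $O(\delta T)$, just as it does for FTPL. Optimism helps because the algorithm can stop sooner. By Corollary 4.1, in high dimension no method with polynomially many queries improves on this accuracy by more than a logarithmic factor.

## 6 Conclusion

We determined how accurately linearly perturbed best responses must be computed in order to solve a nonconvex-nonconcave game. The tolerable error is $\epsilon^{1+2/k}/d$ up to a logarithm, and the query complexity grows as $(1+\delta/\epsilon^{1+2/k})^{\Theta(d)}$ beyond it. OFTPL meets this threshold for games with Lipschitz gradients. For $k>2$, we do not know whether the threshold can be met with polynomial computation between queries.

## Appendix A. The FTPL Potential

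### A.1 Notation

For $\sigma\sim\rho_s$, let
$$\Phi(F)=\mathbb E\max_{z\in\mathcal Z}\{F(z)+\langle\sigma,z\rangle\}.$$
Let $q_F$ be the law of $z_F(\sigma)$, and put $\beta=R/s$. Since $\mathbb E\sigma=0$ and $\mathbb E|\sigma|=ns$,
$$\max_{\mathcal Z}F\le\Phi(F),\qquad\Phi(0)\le Rns.\tag{1}$$
We write $\|h\|$ for the Lipschitz seminorm on $\mathcal Z$, and $W(p,q)=\sup_{\|h\|\le1}\{p(h)-q(h)\}$ for the Wasserstein distance.

### A.2 Intermediate Results

The first two lemmas are versions of the smoothness and strong convexity lemmas of [1], with the constant needed here. We bound a second derivative by a trace, as in [14], after replacing the maximum by a soft maximum, as in [15].

**Lemma A.1.** *For continuous $F$ and Lipschitz $h$, we have $\Phi(F+h)\le\Phi(F)+q_F(h)+\frac\beta2\|h\|^2$.*

*Proof.* Let $\omega$ be a probability measure with support $\mathcal Z$. For $\tau>0$, define
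$$\phi(t,\sigma)=\tau\log\int e^{(F(z)+th(z)+\langle\sigma,z\rangle)/\tau}\,d\omega(z),$$
and let $\pi$ be the corresponding Gibbs measure. For independent $z,z'\sim\pi$,
$$\partial_t^2\phi=\frac{\mathbb E(h(z)-h(z'))^2}{2\tau}\le\|h\|^2\,\frac{\mathbb E|z-z'|^2}{2\tau}=\|h\|^2\operatorname{tr}\nabla_\sigma^2\phi.$$
We have $|\nabla_\sigma\phi|\le R$, and $|\nabla\rho_s|=\rho_s/s$ almost everywhere. Integration by parts gives
$$\int\rho_s\operatorname{tr}\nabla^2_\sigma\phi=-\int\langle\nabla\rho_s,\nabla_\sigma\phi\rangle\le\beta.$$
Hence $\mathbb E\phi(1,\sigma)\le\mathbb E\phi(0,\sigma)+\mathbb E\,\partial_t\phi(0,\sigma)+\frac\beta2\|h\|^2$. As $\tau\to0$, the soft maximum tends to the maximum. Also $\partial_t\phi(0,\sigma)=\pi(h)\to h(z_F(\sigma))$ whenever the maximizer is unique. Dominated convergence completes the proof. ∎

**Lemma A.2.** *Let $\hat z(\sigma)\in\mathcal Z$ be measurable with law $p$. Then*
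$$\mathbb E[F(\hat z)+\langle\sigma,\hat z\rangle]\le\Phi(F)-\frac{W(p,q_F)^2}{2\beta}.$$

*Proof.* For any Lipschitz $h$, the left side is at most $\Phi(F+h)-p(h)$. By Lemma A.1, this is at most $\Phi(F)-(p(h)-q_F(h))+\frac\beta2\|h\|^2$. Take the infimum over $h$ with $\|h\|\le W(p,q_F)/\beta$. ∎

We also use a standard consequence of Hoeffding's inequality and Dudley's bound [16, Theorem 8.1.6].

**Lemma A.3.** *Let $G_1,\dots,G_m$ be independent mean-zero random functions on a subset of $\mathbb R^{n'}$ of diameter $a$. Suppose they are $b$-Lipschitz and all vanish at a fixed point. Then $\mathbb E\sup\big|\frac1m\sum_jG_j\big|^2\le Ca^2b^2n'/m$.*

## Appendix B. Upper Bound

### B.1 Proof of Proposition 3.1

For any distributions $\nu,\nu'$ on $\mathcal Z$,
$$\Psi_u(\nu')=\Psi_u(\nu)+(\nu'-\nu)\big(F+\langle u-\lambda\bar\nu,\cdot\rangle\big)-\tfrac\lambda2|\bar\nu'-\bar\nu|^2.\tag{2}$$
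A maximizer $\nu^*$ exists by compactness. At $\nu=\nu^*$, the middle term is nonpositive by first-order optimality. So
$$\Psi_u(\nu^*)-\Psi_u(\nu')\ge\tfrac\lambda2|\bar\nu'-\bar\nu^*|^2.\tag{3}$$
This shows that $\zeta_F(u)$ is well defined. Adding (3) for two values of $u$ shows that $\zeta_F$ is $(1/\lambda)$-Lipschitz, and hence measurable.

**Part (a).** On the set where $z_F$ is unique, define $\Lambda(\sigma)=\sigma+\lambda z_F(\sigma)$. Writing $z=z_F(\sigma)$, we have
$$\Psi_{\Lambda(\sigma)}(\nu)=\nu\big(F+\langle\sigma,\cdot\rangle\big)-\tfrac\lambda2|\bar\nu-z|^2+\tfrac\lambda2|z|^2.$$
The point mass at $z$ maximizes each of the first two terms. Therefore $\zeta_F(\Lambda(\sigma))=z_F(\sigma)$.

Adding the optimality inequalities at $\sigma$ and $\sigma'$ gives $\langle z_F(\sigma)-z_F(\sigma'),\sigma-\sigma'\rangle\ge0$. Hence $|\Lambda(\sigma)-\Lambda(\sigma')|\ge|\sigma-\sigma'|$. So $\Lambda$ has a $1$-Lipschitz inverse on its image, and this inverse does not increase Lebesgue measure. It follows that $\int G(\Lambda(\sigma))\,d\sigma\le\int G(u)\,du$ for every Borel $G\ge0$.

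Let $s'=(1+\kappa)s$. Since $|\Lambda(\sigma)|\le|\sigma|+\lambda R$,
$$\frac{\rho_s(\sigma)}{\rho_{s'}(\Lambda(\sigma))}\le(1+\kappa)^ne^{\lambda R/s'}=(1+\kappa)^ne^{n\kappa/(1+\kappa)}\le(1+\kappa)^{2n}.$$
Taking $G(u)=g(\zeta_F(u))\rho_{s'}(u)$ proves the claim.

**Part (b).** We run the Frank–Wolfe method on $\Psi_u$, with the error analysis of [9]. Start from any point mass $\nu_1$. Given $\nu_j$, let $z_j$ maximize $F+\langle u-\lambda\bar\nu_j,\cdot\rangle$ with error $e$. Obtain $\nu_{j+1}$ by mixing $\nu_j$ with the point mass at $z_j$, giving the latter weight $a_j=2/(j+1)$.

Let $r_j=\Psi_u(\nu^*)-\Psi_u(\nu_j)$. By (2) with $\nu'=\nu^*$, the middle term of (2) for the pair $\nu_j,\nu_{j+1}$ is at least $a_j(r_j-e)$. Since $|z_j-\bar\nu_j|^2\le8$,
$$r_{j+1}-e\le(1-a_j)(r_j-e)+4\lambda a_j^2.$$
As $a_1=1$, induction gives $r_j-e\le16\lambda/(j+1)$ for $j\ge2$. By (3), the point $\hat\zeta=\bar\nu_{J+1}$ has the stated accuracy. ∎

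### B.2 Proof of Theorem 4.1

Fix $t$ and condition on the earlier iterations. Write $q=q_{F_{t-1}}$, $\zeta=\zeta_{F_{t-1}}$ and $\zeta_j=\zeta(u_j)$.

**Performance against the sample.** The oracle has error at most $2\delta$ on $F_{t-1}$. So Proposition 3.1(b) gives
$$|\hat\zeta_j-\zeta_j|^2\le4\delta/\lambda+32/J\le\theta^2.$$
Each Taylor polynomial in $\hat A$ is evaluated within distance $2\sqrt2\,\theta\le\gamma^{1/k}$ of its center. Therefore $|\hat A-A|\le2\gamma$ on $S\times S$.

Suppose $\zeta_j\in\mathcal Z$. Some net point $z$ is within $\gamma/3\le\theta$ of $\zeta_j$, and this $z$ belongs to $S$. Hence $A(\zeta_j,\mu_t)\le A(z,\mu_t)+\gamma\le3\gamma$. Define
$$g_\mu(z)=\mathbf 1\{z\in\mathcal Z\}\,\big(A(z,\mu)-3\gamma\big)_+ .$$
We have shown that $g_{\mu_t}(\zeta_j)=0$ for every $j$.

**Performance against the perturbed leader.** By Proposition 3.1(a),
$$A(q,\mu_t)\le3\gamma+q(g_{\mu_t})\le3\gamma+K\sup_\mu\Big\{\mathbb E_u\,g_\mu(\zeta(u))-\frac1m\sum_jg_\mu(\zeta_j)\Big\},$$
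where $\mu$ ranges over distributions on $\mathcal Z$. Let $\varsigma_j$ be independent random signs. Symmetrization and contraction [17, Lemmas 26.2 and 26.9] bound the expected supremum by
$$2\,\mathbb E\sup_\mu\frac1m\sum_j\varsigma_jA(\zeta_j,\mu)=2\,\mathbb E\sup_{z'\in\mathcal Z}\frac1m\sum_j\varsigma_jA(\zeta_j,z')\le C\sqrt{n/m}.$$
The last step is Lemma A.3, applied after subtracting the mean-zero value at a fixed $z'$. With a large enough constant in the definition of $m$, we get $\mathbb E\,A(q,z_t)=\mathbb E\,A(q,\mu_t)\le4\gamma$.

**Bounding the gap.** Lemma A.1 with $h=A(\cdot,z_t)/T$ gives
$$\mathbb E\Phi(F_t)\le\mathbb E\Phi(F_{t-1})+4\gamma/T+\beta/T^2.$$
Here $\beta=2n/\gamma$. The gap of the output is $\max F_T$. By (1), its expectation is at most $\gamma+4\gamma+\beta/T\le\epsilon$.

**Counting steps.** An iteration makes at most $2mJ$ oracle calls, appends $2m+2$ further points, and asks for $m^2$ Taylor polynomials. The total is at most $(d/\epsilon)^CK^4$. Finally, $\kappa=144\,\delta/\gamma^{1+2/k}\le C\Delta$, so $K^4=(1+\kappa)^{16d}\le(1+\Delta)^{Cd}$ by Bernoulli's inequality. ∎

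## Appendix C. Lower Bound

### C.1 Notation

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\psi(x)=\chi(|x|^2)$ and $w(x)=\psi(2x)$. The derivatives of these functions have operator norms bounded independently of $d$. Let $H\ge16$ be an absolute bound on $\|\nabla^2w\|_{\rm op}$.

For a constant $C_k$ chosen below, define
$$r=(2C_k\epsilon)^{1/k},\qquad\Delta'=\frac\delta{H\epsilon(600r)^2},\qquad\theta=600\,r\max\{1,\sqrt{\Delta'}\},$$
$$m=6^d,\qquad\eta=(1+\Delta'/3)^{-d/2}.$$
These values of $\theta$ and $m$ are local to this appendix. The ratio $\Delta'/\Delta$ depends only on $k$. Note that $\theta=\max\{600r,\sqrt{\delta/(H\epsilon)}\}$. Since $\delta\le\epsilon$, we have $\theta\le1/4$ once $\epsilon_k$ is small enough. Also,
$$m^2(8r/\theta)^d\le\big(2\max\{1,\sqrt{\Delta'}\}\big)^{-d}\le\eta.\tag{4}$$

Let $\Gamma\subset\mathbb R^d$ be a lattice with minimum distance at least $\theta/2$ and covering radius at most $\theta$. Its existence follows from an argument of Rogers [18]. Take a lattice $\Gamma_0$ that is maximal under inclusion among those containing $\mathbb Z^d$ and having minimum distance at least $1$. One exists, because each enlargement at least halves the covolume, which is bounded below. Every $v\in\Gamma_0/3$ is within distance $1$ of $\Gamma_0$, since otherwise $\Gamma_0+\{0,v,-v\}$ would be a larger such lattice. So the covering radius $\varrho$ satisfies $\varrho\le\varrho/3+1$, and $\Gamma=(\theta/2)\Gamma_0$ works.

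A *shift* is a point $\xi$ of the torus $\mathbb R^d/\Gamma$. The covolume of $\Gamma$ is at least the volume of a ball of radius $\theta/4$. So for a uniform shift and any fixed $x$,
$$\Pr\big(\mathrm{dist}(x,\xi+\Gamma)\le2r\big)\le(8r/\theta)^d.\tag{5}$$
For $c\in[0,2]$ and $\sigma\in\mathbb R^d$, define
$$b_\xi(y)=w(y)\sum_{v\in\xi+\Gamma}\psi\Big(\frac{y-v}r\Big),\qquad U_{c,\sigma}(\xi)=\max_{y\in B}\{\epsilon c\,b_\xi(y)+\langle\sigma,y\rangle\}.$$
The terms of the sum have disjoint supports, so $0\le b_\xi\le1$.

### C.2 Intermediate Results

**Lemma C.1 (Dependence on the shift).** *The function $U=U_{c,\sigma}$ satisfies $\max U-\min U\le H\epsilon\theta^2$. Moreover, $U(\xi+h)\ge U(\xi)-3H\epsilon\theta|h|$ whenever $|h|\le\theta$.*

*Proof.* We first show that for every $\xi$ there is a vector $g$ with
$$U(\xi+h)\ge U(\xi)+\langle g,h\rangle-H\epsilon|h|^2\qquad\text{for all }|h|\le\tfrac12.\tag{6}$$
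Let $y$ attain $U(\xi)$. If $b_\xi(y)=0$, then $U(\xi+h)\ge\langle\sigma,y\rangle=U(\xi)$, and $g=0$ works. Otherwise $|y|\le1/2$, so $y+h\in B$. Also $b_{\xi+h}(y+h)=\tau w(y+h)$ for some $\tau\in[0,1]$ that does not depend on $h$. Evaluating the objective at $y+h$ and expanding $w$ to second order gives (6).

The function $U$ is continuous and periodic, so it has a maximizer. At that point (6) forces $g=0$. Every shift is within distance $\theta$ of the maximizer on the torus, which proves the first claim.

At a general $\xi$ with $g\ne0$, take $h=\theta g/|g|$ in (6). The first claim then gives $|g|\le2H\epsilon\theta$. Substituting this in (6) proves the second claim. ∎

**Lemma C.2 (Expansion).** *Let $E\subseteq\mathbb R^d$ be closed and $\Gamma$-periodic, with density $\pi\le6^{-d}$. For $0<t\le\theta$, the set $E+tB$ has density at least $(1+t/\theta)^d\pi$.*

*Proof.* Let $\pi(x)$ be the fraction of the ball $x+\theta B$ occupied by $E$. This ball contains at most $\mathrm{vol}(2\theta B)/\mathrm{covol}(\Gamma)$ points of any translate of $\Gamma$, because their Voronoi cells lie in $x+2\theta B$. Integrating over the translates contained in $E$ gives $\pi(x)\le2^d\pi\le3^{-d}$.

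If $\pi(x)>0$, apply the Brunn–Minkowski inequality to $E\cap(x+\theta B)$ and $tB$. It shows that the fraction of $x+(\theta+t)B$ occupied by $E+tB$ is at least
$$\Big(\frac{\theta\pi(x)^{1/d}+t}{\theta+t}\Big)^d\ge\pi(x)\Big(\frac{\theta+3t}{\theta+t}\Big)^d\ge\pi(x)(1+t/\theta)^d.$$
The final bound is trivial when $\pi(x)=0$. Now average over $x$ in the torus. ∎

**Lemma C.3 (Concentration).** *For each $(c,\sigma)$ there is a number $v(c,\sigma)$ with the following property. For independent uniform shifts $\xi_1,\dots,\xi_m$, the variable $V=\max_lU_{c,\sigma}(\xi_l)$ lies in $[v-\delta,v]$ with probability at least $1-2\eta$.*

*Proof.* If $\Delta'\ge1$, then $H\epsilon\theta^2=\delta$. By Lemma C.1, the choice $v=\max U$ works with probability one.

Suppose $\Delta'<1$, so that $\delta=\Delta'H\epsilon\theta^2$. Let $v$ be the smallest number with $\Pr(U>v)\le\eta/m$. Then $\Pr(V>v)\le\eta$ and $\Pr(U\ge v)\ge\eta/m$. Intersecting $\{U\ge v\}$ with a suitable closed ball of the torus gives a closed periodic set $E$ of density exactly $\eta/m$.

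Let $t=\Delta'\theta/3$. By Lemma C.1, $U\ge v-\delta$ on $E+tB$. By Lemma C.2, this set has density at least $\eta^{-2}\cdot\eta/m$. Hence $\Pr(V<v-\delta)\le e^{-1/\eta}\le\eta$. ∎

### C.3 Proof of Theorem 4.2

We have $N\ge1$, since no output has small gap for both $f=x_1$ and $f=-x_1$. Let $M=N+1$.

**The game.** Draw independent uniform shifts $\xi_{j,l}$ for $j\le M$ and $l\le m$. The closed balls of radius $r$ centered at the points of $\xi_{j,l}+\Gamma$ are the *balls of level $j$*. Call the shifts *separated* if all these balls, over all $j$ and $l$, are pairwise disjoint. Set $b_j=\sum_lb_{\xi_{j,l}}$ and $b=\sum_jb_j$.

If the shifts are separated, define
$$f(x,y)=\epsilon\Big[b(y)-b(x)+\sum_{i,j}\mathrm{sign}(j-i)\,b_i(x)\,b_j(y)\Big].$$
Otherwise use $f=0$ with an exact oracle. Let $f^{(t)}$ denote the same construction using only levels $1,\dots,t$.

Under separation, at most one ball in each variable contributes near any point $(x,y)$. So for a constant $C_k$ depending only on $k$, we have $\|D^if\|_{\rm op}\le C_k\epsilon r^{-i}$ for $0\le i\le k_0+1$. This is the constant used to define $r$. It follows that
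$$\|D^{k_0}f(z)-D^{k_0}f(z')\|_{\rm op}\le2C_k\epsilon r^{-k_0}\min\{1,|z-z'|/r\}\le|z-z'|^{k-k_0}.$$
Also $|\nabla f|\le C_k\epsilon/r\le1$. Thus $f\in\mathcal F_k$.

**The oracle.** Since $f(x,y)=-f(y,x)$, one map serves both players. We describe it for the maximizer. Given $(P,\sigma)$, let $i$ be the largest level with $b_i(P)>0$, or $0$ if there is none. Up to an additive constant, the objective is
$$G(y)=\epsilon\sum_jc_jb_j(y)+\langle\sigma,y\rangle,\qquad c_j=1+\sum_{i'}\mathrm{sign}(j-i')\,b_{i'}(P)\in[0,2].$$
For all $j>i$, the coefficient $c_j$ equals $c=1+b(P)$. Write $v=v(c,\sigma)$ and $V_j=\max_lU_{c,\sigma}(\xi_{j,l})$.

Call a level $j>i$ *admissible* if $V_j\ge v-\delta$ and $V_{j'}\le v$ for all $j'>j$. If no level is admissible, the oracle returns an exact maximizer of $G$. Otherwise let $j^*$ be the smallest admissible level, and let $G^*$ be $G$ with the levels above $j^*$ deleted. The oracle then returns a maximizer $y^*$ of $G^*$. All ties are broken lexicographically.

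This is a $\delta$-oracle. Indeed,
$$G(y^*)\ge G^*(y^*)\ge V_{j^*}\ge v-\delta.$$
If $y$ lies in a ball of level $j>j^*$, then $G(y)\le V_j\le v$. At every other point, $G(y)=G^*(y)\le G(y^*)$.

**An idealized run.** Consider the run in which step $t$ is answered using $f^{(t)}$ and the oracle built from levels $1,\dots,t$. If the algorithm is undefined on some of the resulting transcripts, extend it arbitrarily. In this run, the request at step $t$ is independent of the levels $j\ge t$, and its answer is independent of the levels $j>t$.

Let $\mathcal E$ be the event that the following conditions hold in the idealized run.

1. The shifts are separated.
2. For every $t$, a point appended at step $t$ lies in no ball of level greater than $t$.
3. If step $t$ is an oracle call $(P,\sigma)$, then $V_j\in[v-\delta,v]$ for all $j\ge t$. Here $V_j$ and $v$ are computed with $c=\min\{2,\,1+\sum_{i<t}b_i(P)\}$.

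By (4) and (5), the first condition fails with probability at most $M^2\eta/2$, and the second with probability at most $NM\eta$. By Lemma C.3, the third fails with probability at most $2NM\eta$. So
$$\Pr(\mathcal E)\ge1-4M^2\eta.$$

We claim that on $\mathcal E$, the true run with the same random seed coincides with the idealized run. Suppose they agree before step $t$. Then the listed points avoid all balls of level at least $t$. Hence $f$ and $f^{(t)}$ agree near every listed pair, and a Taylor query gets the same answer in both runs.

For an oracle call, both instances have the same $i<t$ and the same $c$, which is the value used in condition 3. By that condition, level $t$ is admissible in both instances, and the levels above $t$ do not affect whether a level $j\le t$ is admissible. So $j^*$, $G^*$ and $y^*$ agree. This proves the claim.

**Bounding the gap.** Since $\theta\le1/4$, some ball of level $M$ has a center $y_0$ with $|y_0|\le1/4$. Under separation, $b_M(y_0)=1$, so $f(P,y_0)=\epsilon(1-b_M(P))$. By skew-symmetry,
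$$\mathrm{Gap}(P,Q)\ge\epsilon\big(2-b_M(P)-b_M(Q)\big).$$
The output $(P',Q')$ of the idealized run is independent of level $M$. By (4) and (5), $\mathbb E\,b_M(P')$ and $\mathbb E\,b_M(Q')$ are both at most $\eta$. The gap is always nonnegative, so the true run satisfies
$$\mathbb E\,\mathrm{Gap}\ge\epsilon\big(2\Pr(\mathcal E)-2\eta\big)\ge\epsilon\,(2-10M^2\eta).$$
Accuracy $\epsilon$ therefore requires $10M^2\eta\ge1$. Since $M\le2N$, we obtain
$$N\ge\tfrac17(1+\Delta'/3)^{d/4}.$$
The theorem follows from the inequality $1+a\Delta\ge(1+\Delta)^a$, valid for $0\le a\le1$. ∎

### C.4 Proof of Corollary 4.1

If $d\Delta=O(\log(d/\epsilon))$, the bound of Theorem 4.1 is polynomial. Conversely, a polynomial number of steps and Theorem 4.2 imply $\log(1+\Delta)=O(\log(d/\epsilon)/d)$. The right side is $O(1)$ because $\epsilon\ge e^{-d}$. Hence $\Delta=O(\log(1+\Delta))=O(\log(d/\epsilon)/d)$. ∎

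## Appendix D. Proof of Theorem 5.1

Here $\beta=1/3$, and every maximization in Algorithm 2 has error at most $e=2\delta T$. For $f\in\mathcal F_2$, the gradient
$$\nabla_1A(z,z')=\big(-\nabla_xf(x,y'),\,\nabla_yf(x',y)\big)$$
is $1$-Lipschitz in each of $z$ and $z'$ on $B\times B$. Therefore
$$\|A(\cdot,\mu)-A(\cdot,\nu)\|\le W(\mu,\nu).\tag{7}$$

**One iteration.** Fix $t$, and write
$$F'=F_{t-1}+A(\cdot,\tilde\mu_t),\qquad h=F_t-F'=A(\cdot,\mu_t)-A(\cdot,\tilde\mu_t).$$
Let $\tilde q=q_{F_{t-1}}$ and $q=q_{F'}$ be the laws of the exact leaders. Let $\tilde p$ and $p$ be the laws of an oracle answer in lines 1 and 2, each conditioned on everything before that line. By Lemma A.2, both $W(\tilde p,\tilde q)^2$ and $W(p,q)^2$ are at most $2\beta e$.

We have $q(h)-p(h)\le W(p,q)\|h\|\le e+\frac\beta2\|h\|^2$. So Lemma A.1 gives
$$\Phi(F_t)\le\Phi(F')+p(h)+e+\beta\|h\|^2.$$
Next, let $\hat z(\sigma)$ be the oracle's answer in line 2. Its approximate optimality for $F'$, followed by Lemma A.2 for $F_{t-1}$, gives
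$$\Phi(F')\le e+A(p,\tilde\mu_t)+\mathbb E_\sigma[F_{t-1}(\hat z)+\langle\sigma,\hat z\rangle]\le e+A(p,\tilde\mu_t)+\Phi(F_{t-1})-\frac{W(p,\tilde q)^2}{2\beta}.$$
Adding the two bounds, we get
$$\Phi(F_t)-\Phi(F_{t-1})\le A(p,\mu_t)+2e+\beta\|h\|^2-\frac{W(p,\tilde q)^2}{2\beta}.\tag{8}$$
The first term on the right has conditional expectation $A(p,p)=0$.

**Bounding $\|h\|$.** Let $D=\|A(\cdot,\mu_t)-A(\cdot,p)\|$ and $\tilde D=\|A(\cdot,\tilde\mu_t)-A(\cdot,\tilde p)\|$. By (7) and the triangle inequality,
$$\|h\|^2\le4\big(D^2+W(p,\tilde q)^2+2\beta e+\tilde D^2\big).$$
For $z\in B\times B$ and $|v|\le1$, put $g_{z,v}(z')=\langle v,\nabla_1A(z,z')-\nabla_1A(z,0)\rangle$. Then
$$D\le\sup_{z,v}|\mu_t(g_{z,v})-p(g_{z,v})|.$$
These functions vanish at $v=0$ and are $C$-Lipschitz in $(z,v)\in\mathbb R^{2n}$. Lemma A.3 gives $\mathbb ED^2\le Cd/m$, and the same bound holds for $\tilde D$.

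**Bounding the gap.** Since $4\beta\le1/(2\beta)$, the negative term in (8) absorbs the term $4\beta W(p,\tilde q)^2$. Also $8\beta^2\le1$. Hence
$$\mathbb E[\Phi(F_t)-\Phi(F_{t-1})]\le3e+Cd/m.$$
The gap of the output is $\frac1T\max F_T$, and $\Phi(0)\le Rns=12d$. Summing over $t$ and using (1),
$$\mathbb E\,\mathrm{Gap}(P,Q)\le\frac{12d}T+6\delta T+\frac{Cd}m.\qquad∎$$
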